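\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ran}{\operatorname{Ran}}

\title[Mean-square growth of volumes]{Mean-square growth of volumes for scalar and cyclic stochastic equations with delayed diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
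The second moments of a linear stochastic equation with instantaneous drift and delayed diffusion are governed by a retarded differential equation. We ask what the non-dominant characteristic roots of that equation measure. Consider the scalar equation $dX=aX(t)\,dt+(\rho X(t)+\sigma X(t-\tau))\,dB$ with $\sigma\ne0$, and $k\geq2$ solutions with linearly independent deterministic histories. We prove that the mean square of the volume they span is asymptotic to $Ce^{(z_1+\dots+z_k)t}$ with $C>0$, where $z_1,\dots,z_k$ are the $k$ rightmost roots of $z=2a+\rho^2+(-1)^{k-1}\sigma^2e^{-z\tau}$. A corresponding formula holds in every dimension for cyclic systems with diagonal drift and independent, purely delayed noises. It fails for general matrix coefficients. For the scalar equation we deduce a closed-form criterion for mean-square contraction of areas. We also prove a Halanay inequality for $k$-dimensional volumes in cyclic systems with independent noises and adapted coefficients. Its rate is optimal in mean square and, in the scalar case, also almost surely.
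\end{abstract}
\maketitle

\section{Introduction}
For a deterministic linear delay equation, the real parts of the $k$ rightmost characteristic roots add up to the maximal growth rate of $k$-dimensional volumes in the space of histories. Volume growth is the basis of the theory of compound equations, of $k$-contraction, and of dimension estimates for attractors; see Muldowney \cite{Muldowney}, Wu, Kanevskiy and Margaliot \cite{WKM}, and Anikushin \cite{Anikushin1,Anikushin2}.

When the noise is delayed, the exact mean-square theory has concerned a single solution, that is, the case $k=1$. Appleby, Mao and Riedle \cite{AMR} characterise the scalar case, Iklodi and Dankowicz \cite{ID} locate stability boundaries for systems, and Briat \cite{Briat} gives spectral-radius criteria for a wide class of equations. Our starting point is the paper of Appleby and Tai \cite{AT}. They relate the second moments of a system with instantaneous drift and delayed diffusion to a classical retarded equation. For the scalar equation
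\begin{equation}\label{eq:scalar}
dX(t)=aX(t)\,dt+\bigl(\rho X(t)+\sigma X(t-\tau)\bigr)\,dB(t),
\end{equation}
their lifted equation is
\begin{equation}\label{eq:AT}
w'(t)=(2a+\rho^2)w(t)+(\sigma^2+2\rho\sigma e^{a\tau})w(t-\tau).
\end{equation}
They extract the contribution of the dominant roots and study which histories excite it. In general this leaves infinitely many roots unused. These cannot simply be selected by a choice of history: when $\rho=0$ and $\sigma\ne0$, the second moment from every nonzero history has the dominant rate. Do the other roots describe the growth of anything?

The work closest to our answer is deterministic. Mallet-Paret and Nussbaum \cite{MPN} show that the $k$th exterior power of a scalar equation with one delay preserves a cone when the feedback has sign $(-1)^{k-1}$. The accompanying spectral gaps, including those of cyclic systems, go back to Mallet-Paret and Sell \cite{MPS}. Comparison with stationary equations as a means of bounding deterministic volume growth is developed in \cite{Anikushin2} and surveyed in \cite{Anikushin1}. We use the cone of \cite{MPN}, and include short proofs of the positivity and gap statements that we need. We also borrow the idea of describing non-colliding particles by antisymmetric functions, as in Karlin and McGregor \cite{KM}. The parity-dependent sign that this requires on a circle is familiar from Lieb, Schultz and Mattis \cite{LSM}.

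On the stochastic side, Mohammed and Scheutzow \cite{MS} construct a Lyapunov spectrum for delay equations that generate a flow. Ghani Varzaneh, Riedel and Scheutzow \cite{GRS} do so for equations with a discrete delay in the noise. Scheutzow \cite{Scheutzow} proves that all nonzero deterministic histories of $dX=X(t-1)\,dB$ have the same almost sure growth rate. These are existence theorems and do not evaluate the growth of volumes. We know of no earlier exact mean-square volume rate for \eqref{eq:scalar} with $\sigma\ne0$ and $k\geq2$.

We show that the mean squares of the $k\times k$ minors of $k$ solutions, which are moments of order $2k$, solve the $k$th exterior power of a deterministic retarded equation. For \eqref{eq:scalar} with $\sigma\neq0$, $k\geq2$ and linearly independent histories, the volume $\Vol_k(t)$ spanned by the solution segments consequently satisfies
\[
\E\Vol_k(t)^2\sim Ce^{(z_1+\dots+z_k)t},\qquad C>0,
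\]
where $z_1,\dots,z_k$ are the $k$ rightmost roots of
\[
z=2a+\rho^2+(-1)^{k-1}\sigma^2e^{-z\tau}.
\]
If $\rho=0$ and $k$ is odd, these are the roots of \eqref{eq:AT}, so every one of those roots enters a volume growth rate. For even $k$ the sign of the feedback is reversed. Moreover, the cross term $2\rho\sigma e^{a\tau}$ of \eqref{eq:AT} disappears as soon as $k\geq2$.

We work with the cyclic system
\begin{equation}\label{eq:model}
dX_i(t)=\bigl(a_iX_i(t)+b_iX_{i-1}(t-\tau)\bigr)\,dt
+\bigl(\rho_iX_i(t)+\sigma_iX_{i-1}(t-\tau)\bigr)\,dB_i(t),
\end{equation}
where $\tau>0$, the index $i\in\{1,\dots,d\}$ is read modulo $d$, and $(B_1,\dots,B_d)$ is a standard $d$-dimensional Brownian motion for a filtration $(\cF_t)$. The coefficients are real progressively measurable processes with locally bounded paths. We omit the index when $d=1$. Fix $k\geq1$. We use three alternative hypotheses, each of which specifies constants $\alpha_i\in\R$ and $\beta_i>0$.
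\begin{enumerate}
\item[(S)] $d=1$, $k\geq2$, the coefficients are constants, $b=0$ and $\sigma\ne0$. Here $\alpha=2a+\rho^2$ and $\beta=\sigma^2$.
\item[(C)] The coefficients are constants, $b_i=\rho_i=0$ and $\sigma_i\ne0$ for all $i$. Here $\alpha_i=2a_i$ and $\beta_i=\sigma_i^2$.
\item[(H)] Almost surely, at all times and for all $i$ and all $x,y\in\R$,
\[
2x(a_ix+b_iy)+(\rho_ix+\sigma_iy)^2\leq\alpha_ix^2+\beta_iy^2.
\]
\end{enumerate}
Case (S) is the scalar model of \cite{AT}, and (C) belongs to the extension to several noises described at the end of that paper. Condition (H) is of the kind under which Halanay's inequality bounds a single solution in mean square; see Baker and Buckwar \cite{BB}. It allows delayed drift and covers linearisations of nonlinear equations.

Section~2 derives the deterministic equation for the minors. Section~3 proves the exact asymptotics under (S) and (C). Section~4 contains the criterion for areas, the upper bound under (H), and a scalar feedback that attains this bound on almost every path. Section~5 gives examples, one of which shows that the formula does not extend to arbitrary matrix coefficients.

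\section{Preliminaries and reduction to a compound equation}
Put $\cI=\{1,\dots,d\}\times[-\tau,0]$ and identify $\cC=C([-\tau,0];\R^d)$ with $C(\cI)$. Let $\nu$ be the measure on $\cI$ which, on each copy of $[-\tau,0]$, is Lebesgue measure plus a unit mass at $0$. Thus $L^2(\nu)$ is the usual Hilbert state space $\R^d\times L^2([-\tau,0];\R^d)$.

Let $X^1,\dots,X^k$ solve \eqref{eq:model} with the same coefficients and noise, and with deterministic histories $\psi^1,\dots,\psi^k\in\cC$. They exist and are unique by the method of steps. For constant coefficients, their suprema over bounded intervals have moments of all orders. Write $X^n_t(i,\theta)=X^n_i(t+\theta)$ and
\[
\Vol_k(t)^2=\det\Bigl[\int_{\cI}X^n_tX^l_t\,d\nu\Bigr]_{n,l=1}^k .
\]

A \emph{configuration} is a $k$-tuple $p$ of points $p_j=(i_j,t_j)$ with $i_j\in\{1,\dots,d\}$ and $t_j\geq-\tau$. We write $p+t$ for the configuration obtained by adding $t$ to all its times, and set
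\[
V(p)=\det\bigl[X^n_{i_j}(t_j)\bigr]_{j,n=1}^k,\qquad m(p)=\E V(p)^2\in[0,\infty].
\]
The integral form of the Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
\Vol_k(t)^2=\frac1{k!}\int_{\cI^k}V(p+t)^2\,\nu^k(dp).
\end{equation}

Order points by increasing component and, within a component, by decreasing time. Let $\sgn p$ be the sign of the permutation that sorts $p$, with $\sgn p=0$ if two points coincide. Define the closed cone
\[
\cK=\{u\in C(\cI^k):u\text{ is antisymmetric and }\sgn(p)u(p)\geq0\text{ for all }p\}.
\]

Put $\epsilon_1=(-1)^{k-1}$ and $\epsilon_i=1$ for $2\leq i\leq d$. Let $T(t)$ be the solution semigroup on $\cC$ of
\begin{equation}\label{eq:twisted}
w_i'(t)=\alpha_iw_i(t)+\epsilon_i\beta_iw_{i-1}(t-\tau).
\end{equation}
Bounded operators between spaces of continuous functions on compact sets can be applied to a continuous function of $k$ variables one variable at a time. The order is immaterial and the norms multiply; this is the injective tensor product \cite[Section~2]{MPN}. In particular, $T(t)^{\otimes k}$ acts on $C(\cI^k)$ and preserves antisymmetry.

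Set $t_0=\tau$ under (S), and $t_0=0$ under (C) or (H). Call a configuration \emph{admissible} if all its times lie in an interval $[t-\tau,t]$ with $t\geq t_0$. Suppose that $p$ is admissible, has distinct points, and has latest time $t>t_0$. Put
\[
J=\{j:t_j=t\},\qquad s=\max\bigl(\{t_0\}\cup\{t_j:j\notin J\}\bigr),\qquad \alpha_J=\sum_{j\in J}\alpha_{i_j}.
\]
For $s\leq r\leq t$, let $p(r)$ be obtained from $p$ by replacing the times indexed by $J$ with $r$. For $j\in J$, let $p^j(r)$ be obtained from $p(r)$ by replacing $(i_j,r)$ with $(i_j-1,r-\tau)$. These configurations are admissible, since their times lie in $[r-\tau,r]$.

\begin{lemma}\label{lem:recursion}
Under \textup{(S)} or \textup{(C)},
\begin{equation}\label{eq:recursion}
m(p)=e^{\alpha_J(t-s)}m(p(s))+\sum_{j\in J}\beta_{i_j}\int_s^te^{\alpha_J(t-r)}m(p^j(r))\,dr.
\end{equation}
Under \textup{(H)}, the same relation holds with $\leq$ in place of equality.
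\end{lemma}
\begin{proof}
Put $Z(r)=V(p(r))$ and $Z_j(r)=V(p^j(r))$. The rows not indexed by $J$ are $\cF_s$-measurable. The rows indexed by $J$ belong to different components, so their mutual covariations vanish. It\^o's formula and multilinearity give, on $[s,t]$,
\[
dZ=\sum_{j\in J}\Bigl[(a_{i_j}Z+b_{i_j}Z_j)\,dr+(\rho_{i_j}Z+\sigma_{i_j}Z_j)\,dB_{i_j}\Bigr].
\]
Hence $Z^2$ has drift
\[
\sum_{j\in J}\Bigl[2Z(a_{i_j}Z+b_{i_j}Z_j)+(\rho_{i_j}Z+\sigma_{i_j}Z_j)^2\Bigr].
\]
Under (C) this equals $\alpha_JZ^2+\sum_{j\in J}\beta_{i_j}Z_j^2$, and taking expectations proves \eqref{eq:recursion}. Under (H) it is at most that expression. Localising the martingale part of $e^{-\alpha_Jr}Z(r)^2$ and applying Fatou's lemma gives the inequality.

Under (S), the set $J$ has a single element $j$ and the drift is $\alpha Z^2+\beta Z_j^2+2\rho\sigma ZZ_j$. Since $k\geq2$, the configuration $p$ has a second latest time $t'$. We have $t'\geq t-\tau>0$, and $r-\tau\leq t'\leq r$ for $r\in[s,t]$. Thus $Z_j(r)$ is $\cF_{t'}$-measurable. Because the drift in \eqref{eq:scalar} is instantaneous,
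\[
\E[X^n(r)\mid\cF_{t'}]=e^{a(r-t')}X^n(t').
\]
Therefore $\E[Z(r)\mid\cF_{t'}]$ is a determinant with two proportional rows, and is zero. It follows that $\E[Z(r)Z_j(r)]=0$, and we again obtain \eqref{eq:recursion}.
\end{proof}

For $p\in\cI^k$ put $u_t(p)=\sgn(p)\,m(p+t)$. The function $m(\cdot+t_0)$ is continuous and symmetric, and vanishes where two points coincide. Hence $u_{t_0}\in\cK$.

\begin{theorem}[Mean squares of minors]\label{thm:reduction}
The operators $T(t)^{\otimes k}$ preserve $\cK$. Under \textup{(S)} or \textup{(C)},
\begin{equation}\label{eq:identity}
u_t=T(t-t_0)^{\otimes k}u_{t_0},\qquad t\geq t_0.
\end{equation}
Under \textup{(H)},
\begin{equation}\label{eq:comparison}
m(p+t)\leq\bigl|(T(t)^{\otimes k}u_0)(p)\bigr|,\qquad p\in\cI^k,\ t\geq0.
\end{equation}
\end{theorem}
\begin{proof}
Let $u\in\cK$. Define $U(p+t_0)=u(p)$ for $p\in\cI^k$, and extend $U$ to all configurations with times at least $t_0-\tau$ by solving \eqref{eq:twisted} from time $t_0$ in each variable. Then $U$ is continuous and antisymmetric, and
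\[
U(p+t)=(T(t-t_0)^{\otimes k}u)(p),\qquad p\in\cI^k,\ t\geq t_0.
\]

We claim that $\bar m(p)=\sgn(p)U(p)$ satisfies \eqref{eq:recursion}. In the notation of that relation, the chain rule gives, for $s<r<t$,
\begin{equation}\label{eq:Uode}
\frac{d}{dr}U(p(r))=\alpha_JU(p(r))+\sum_{j\in J}\epsilon_{i_j}\beta_{i_j}U(p^j(r)).
\end{equation}
For these $r$ we have $\sgn p(r)=\sgn p$. The point $(i_j,r)$ comes first in its component of $p(r)$, while $(i_j-1,r-\tau)$ comes last in its component of $p^j(r)$. If $i_j>1$, the replacement leaves the point at the same place in the order. If $i_j=1$, it moves the point from first to last, past $k-1$ others. In both cases,
\[
\sgn p^j(r)=\epsilon_{i_j}\sgn p .
\]
At $r=s$, either $\sgn p(s)=\sgn p$, or two points coincide and $U(p(s))=0$. Multiplying \eqref{eq:Uode} by $\sgn p$ and integrating proves the claim.

We next check that the recursion terminates. Put $L(p)=\sum_j\lceil(t_j-t_0)^+/\tau\rceil$. Then $L(p^j(r))<L(p)$ and $L(p(s))\leq L(p)$. Moreover, either $L(p(s))=0$ or $p(s)$ has more points at its latest time than $p$ has. Thus the integer $kL(p)-|J|\geq-k$ strictly decreases in passing from the left side of \eqref{eq:recursion} to any configuration on the right. We may therefore use induction on this integer. The base cases are the configurations with coincident points, where $m=\bar m=0$, and those with all times in $[t_0-\tau,t_0]$.

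All coefficients in \eqref{eq:recursion} are positive, so induction gives $\bar m\geq0$ on admissible configurations. This proves invariance of $\cK$. If $u=u_{t_0}$, then $m=\bar m$ in the base cases. By Lemma~\ref{lem:recursion} and induction, $m=\bar m$ on all admissible configurations under (S) or (C), and $m\leq\bar m$ under (H).
\end{proof}

\section{Characteristic roots and volume asymptotics}
The characteristic equation of \eqref{eq:twisted} is
\begin{equation}\label{eq:char}
\prod_{i=1}^d(z-\alpha_i)=(-1)^{k-1}e^{-d\tau z}\prod_{i=1}^d\beta_i.
\end{equation}
It has infinitely many roots, finitely many of them in each right half-plane. List them with multiplicity so that $\Re z_1\geq\Re z_2\geq\cdots$, and put
\[
\Lambda_k=z_1+\dots+z_k.
\]
The list depends on the parity of $k$. The next lemma, in the spirit of \cite{MPS}, shows that $\Lambda_k$ is well defined and real.

\begin{lemma}\label{lem:gap}
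We have $\Re z_k>\Re z_{k+1}$.
\end{lemma}
\begin{proof}
Write \eqref{eq:char} as $h(z)=\epsilon_1\gamma$, where $h(z)=e^{d\tau z}\prod_i(z-\alpha_i)$ and $\gamma=\prod_i\beta_i$. If no root has real part $x$, let $n(x)$ be the number of roots with real part greater than $x$. Non-real roots occur in conjugate pairs, and $h(x)\to\infty$ as $x\to\infty$. Hence $(-1)^{n(x)}$ is the sign of $h(x)-\epsilon_1\gamma$. In particular,
\begin{equation}\label{eq:parity}
|h(x)|<\gamma\quad\Longrightarrow\quad n(x)\equiv k\pmod2.
\end{equation}

The modulus $|h(x+\mathrm iy)|$ is strictly increasing in $|y|$. The roots on a vertical line, if there are any, therefore consist of one real point or one conjugate pair. The function $h'/h=d\tau+\sum_i(z-\alpha_i)^{-1}$ has only real zeros, and its derivative there is negative. So a multiple root is real, is exactly double, and is a strict local maximum of $|h|$ on $\R$.

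It follows that a vertical line carries at most two roots, counted with multiplicity. If it carries two, then $|h(x)|<\gamma$ for real $x$ slightly to its right. If $\Re z_k=\Re z_{k+1}$, such an $x$ would have $n(x)=k-1$, contradicting \eqref{eq:parity}.
\end{proof}

We use the following facts from the decomposition theory of retarded equations \cite[Chapter~7]{Hale}. The spectral projection $P$ on $\cC$ associated with $z_1,\dots,z_k$ has rank $k$ and commutes with $T(t)$. The generator of $T(t)$ on $\Ran P$ has eigenvalues $z_1,\dots,z_k$, and $\|T(t)(I-P)\|=O(e^{xt})$ for every $x>\Re z_{k+1}$. Finally,
\[
Pw=\sum_{n=1}^k\varphi_n\int_{\cI}g_nw\,d\nu,
\]
where $\varphi_1,\dots,\varphi_k$ is a real basis of $\Ran P$ and
\[
g_n(i,0)=y^n_i(0),\qquad g_n(i,\theta)=\epsilon_{i+1}\beta_{i+1}y^n_{i+1}(\theta+\tau)\quad(\theta<0).
\]
Here $y^1,\dots,y^k$ is a real basis of the exponential-polynomial solutions, with exponents $-z_1,\dots,-z_k$, of the adjoint equation
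\begin{equation}\label{eq:adjoint}
-y_i'(t)=\alpha_iy_i(t)+\epsilon_{i+1}\beta_{i+1}y_{i+1}(t+\tau).
\end{equation}
For $p\in\cI^k$ and $u\in\cK$ define
\[
\Phi(p)=\det[\varphi_n(p_j)],\qquad G(p)=\det[g_n(p_j)],\qquad \ell(u)=\frac1{k!}\int_{\cI^k}Gu\,d\nu^k .
\]

\begin{lemma}\label{lem:leading}
After changing the signs of $\varphi_1$ and $y^1$ if necessary, we have $\Phi\in\cK\setminus\{0\}$, $\sgn(p)G(p)\geq0$ for $\nu^k$-almost every $p$, and $\ell(u)>0$ for every $u\in\cK\setminus\{0\}$. If $u\in\cK$ and $0<\delta<\Re z_k-\Re z_{k+1}$, then
\begin{equation}\label{eq:leading}
T(t)^{\otimes k}u=e^{\Lambda_kt}\bigl(\ell(u)\Phi+O(e^{-\delta t})\bigr)
\end{equation}
in the supremum norm, and $\ell(T(t)^{\otimes k}u)=e^{\Lambda_kt}\ell(u)$.
\end{lemma}
\begin{proof}
Antisymmetry gives $P^{\otimes k}u=\ell(u)\Phi$. Also $\Phi\ne0$ and $T(t)^{\otimes k}\Phi=e^{\Lambda_kt}\Phi$, since $e^{\Lambda_kt}$ is the determinant of $T(t)$ on $\Ran P$. As $P$ commutes with $T(t)$, the last assertion follows.

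Expand $(T(t)P+T(t)(I-P))^{\otimes k}u$ into $2^k$ terms. In a term with $j<k$ factors $T(t)P$, those factors act on the finite-dimensional space $\bigwedge^j\Ran P$. The exponential growth rate of the term is therefore at most
\[
\Re(z_1+\dots+z_j)+(k-j)\Re z_{k+1}\leq\Lambda_k-(\Re z_k-\Re z_{k+1}).
\]
This proves \eqref{eq:leading}.

The cone $\cK$ is closed and invariant, so \eqref{eq:leading} shows that $\ell(u)\Phi\in\cK$ for every $u\in\cK$. Since $\cK\cap(-\cK)=\{0\}$, the functional $\ell$ does not change sign on $\cK$. Choose the signs so that $\ell\geq0$ there. Now test with $u(p)=\sgn(p)f(p)$, where $f\geq0$ is continuous and symmetric, and vanishes near the configurations with coincident points. This gives $\sgn(p)G(p)\geq0$ for $\nu^k$-almost every $p$. Thus $\ell(u)=\frac1{k!}\int|Gu|\,d\nu^k$ on $\cK$.

For each fixed $i$, the vectors $(g_n(i,\theta))_{n=1}^k$ with $-\tau<\theta<0$ span $\R^k$. Otherwise a nontrivial linear combination $y$ of the $y^n$ would have $y_{i+1}=0$ on an interval, and hence everywhere. Following \eqref{eq:adjoint} round the cycle would then give $y=0$, which is impossible. For any prescribed components $i_1,\dots,i_k$, we can therefore choose times in $(-\tau,0)$ successively so that $G\ne0$. As $G$ is real analytic in these times, it is nonzero Lebesgue-almost everywhere. Hence $\ell(u)>0$ for $u\in\cK\setminus\{0\}$, and consequently $\Phi\in\cK$.
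\end{proof}

\begin{theorem}[Mean-square growth of volumes]\label{thm:main}
Assume \textup{(S)} or \textup{(C)}, and let the deterministic histories $\psi^1,\dots,\psi^k\in\cC$ be linearly independent. For $0<\delta<\Re z_k-\Re z_{k+1}$,
\[
\E\Vol_k(t)^2=Ce^{\Lambda_kt}\bigl(1+O(e^{-\delta t})\bigr)\qquad(t\to\infty),
\]
where
\[
C=\frac{e^{-\Lambda_kt_0}}{(k!)^2}\int_{\cI^k}|\Phi|\,d\nu^k\int_{\cI^k}|G(p)|\,\E V(p+t_0)^2\,\nu^k(dp)>0.
\]
In particular, $\E\Vol_k(t)^2\to0$ if and only if $\Lambda_k<0$.
\end{theorem}
\begin{proof}
The expansion and the formula for $C$ follow from \eqref{eq:CB}, \eqref{eq:identity} and Lemma~\ref{lem:leading}, provided that $u_{t_0}\ne0$. For this it suffices that the segments $X^1_{t_0},\dots,X^k_{t_0}$ be almost surely linearly independent. Under (C) this is the hypothesis, since $t_0=0$.

Under (S), choose a sequence of partitions of $[0,\tau]$ along which the finitely many discrete covariations of $X^1,\dots,X^k$ converge almost surely. Outside a single null set, every linear combination $Z=\sum_nc_nX^n$ then has quadratic variation
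\[
\int_0^\tau\Bigl(\rho Z(t)+\sigma\sum_nc_n\psi^n(t-\tau)\Bigr)^2dt
\]
along these partitions. If $Z$ vanishes on $[0,\tau]$, this integral is zero. Since $\sigma\neq0$, it follows that $\sum_nc_n\psi^n=0$, so all the $c_n$ vanish.
\end{proof}

No accessibility or genericity assumption is needed here. The leading coefficient vanishes only for linearly dependent histories, and for those the volume is identically zero.

\section{Contraction, comparison and sharpness}
In the next statement $\omega$ is real or purely imaginary, with $\omega^2<\pi^2$. The product and partial fraction expansions of the sine and cotangent show that $\omega/\sin\omega$ and $-\omega\cot\omega$ are strictly increasing functions of $\omega^2$. Their ranges are $(0,\infty)$ and $\R$ respectively. Values at $\omega=0$ are understood as limits.

\begin{corollary}[Contraction of areas]\label{cor:area}
Consider \eqref{eq:scalar} with $\sigma\ne0$, and define $\omega_0^2<\pi^2$ by $\omega_0\cot\omega_0=(2a+\rho^2)\tau$. For any two linearly independent deterministic histories,
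\[
\E\Vol_2(t)^2\to0\quad\Longleftrightarrow\quad\sigma^2\tau<\frac{\omega_0}{\sin\omega_0}.
\]
In the case of equality, $\E\Vol_2(t)^2$ has a finite positive limit.
\end{corollary}
\begin{proof}
There is a unique $\omega^2<\pi^2$, strictly increasing with $\beta$, such that
\[
\frac{\omega}{\sin\omega}\,e^{-\omega\cot\omega}=\beta\tau e^{-\alpha\tau}.
\]
Put $\mu=\alpha-\tau^{-1}\omega\cot\omega$. Substitution shows that $\mu\pm\mathrm i\omega/\tau$ solve $z=\alpha-\beta e^{-z\tau}$, with a double root if $\omega=0$. Up to a constant factor, the determinant of the two corresponding solutions of \eqref{eq:twisted} is
\[
u(\theta_1,\theta_2)=e^{\mu(\theta_1+\theta_2)}\,\omega^{-1}\sin\bigl(\omega(\theta_1-\theta_2)/\tau\bigr).
\]
This is a nonzero element of $\cK$, and $T(t)^{\otimes2}u=e^{2\mu t}u$. Lemma~\ref{lem:leading} gives $\Lambda_2=2\mu$. For fixed $\alpha$, therefore, $\Lambda_2$ is strictly increasing in $\beta$. It vanishes exactly when $\omega^2=\omega_0^2$, that is, when $\beta\tau=\omega_0/\sin\omega_0$. Now apply Theorem~\ref{thm:main}.
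\end{proof}

The systems of type (C) are extremal among all those satisfying (H).

\begin{theorem}[A Halanay inequality for volumes]\label{thm:halanay}
Fix $\alpha_i\in\R$, $\beta_i>0$, $k\geq1$ and histories $\psi^1,\dots,\psi^k\in\cC$. Among all systems \eqref{eq:model} satisfying \textup{(H)}, the quantity $\E\Vol_k(t)^2$ is maximised, for every $t\geq0$, by
\begin{equation}\label{eq:extremal}
dX_i(t)=\tfrac12\alpha_iX_i(t)\,dt+\sqrt{\beta_i}\,X_{i-1}(t-\tau)\,dB_i(t).
\end{equation}
Consequently, there is a constant $C'$, common to all these systems, such that
\begin{equation}\label{eq:bounds}
\E\Vol_k(t)^2\leq C'e^{\Lambda_kt},\qquad
\limsup_{n\to\infty}\frac1{n\tau}\log\Vol_k(n\tau)\leq\frac{\Lambda_k}2\quad\text{almost surely}.
\end{equation}
\end{theorem}
\begin{proof}
System \eqref{eq:extremal} satisfies both (H) and (C). By \eqref{eq:identity} it gives equality in \eqref{eq:comparison}, so \eqref{eq:CB} proves maximality. The first bound follows from \eqref{eq:leading}. The second follows from the first by Markov's inequality and the Borel--Cantelli lemma.
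\end{proof}

For instance, consider $d\xi=a\xi(t)\,dt+g(\xi(t-\tau))\,dB$ with $g\in C^1$ and $|g'|^2\leq\beta$. Its linearisation along any solution satisfies (H) with $\alpha=2a$, and hence obeys \eqref{eq:bounds} for every $k$.

One might expect the almost sure bound in \eqref{eq:bounds} to be wasteful, since it is deduced from a second moment. For scalar equations it cannot be improved under (H). The reason is that the instantaneous noise coefficient can be chosen to cancel all fluctuations of a weighted volume.

\begin{theorem}[Almost sure sharpness]\label{thm:sharp}
Let $d=1$, $k\geq1$, $\alpha\in\R$ and $\beta>0$. Let $\psi^1,\dots,\psi^k\in\cC$ be linearly independent and not all zero at $0$. There are continuous adapted coefficients satisfying \textup{(H)}, which depend on these histories and need not be uniformly bounded, and a constant $c>0$, such that almost surely
\[
\Vol_k(t)^2\geq ce^{\Lambda_kt}\qquad\text{for all }t\geq0.
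\]
\end{theorem}
\begin{proof}
Write $\bX=(X^1,\dots,X^k)^{\top}$ and $\bY(t)=\bX(t-\tau)$, and put
\[
F(t)=\frac1{k!}\int_{\cI^k}|G(p)|V(p+t)^2\,\nu^k(dp).
\]
Then $F(0)=\ell(u_0)>0$ and $F(t)\leq\|G\|_\infty\Vol_k(t)^2$. It suffices to find coefficients for which $F(t)=e^{\Lambda_kt}F(0)$.

\emph{Decomposition of $F$.} Separating the atom of $\nu$ gives $F=F_0+\eta$, where $F_0$ is the Lebesgue part of the integral, $\eta=\bX^{\top}N\bX$, and the symmetric matrix $N(t)$ is defined by
\[
v^{\top}N(t)v=\int\limits_{0>\theta_2>\dots>\theta_k>-\tau}G(0,\theta_2,\dots,\theta_k)\det[v,\bX(t+\theta_2),\dots,\bX(t+\theta_k)]^2\,d\theta.
\]
For $k=1$ this means $N=G(0)$. By Lemma~\ref{lem:leading}, the weights in $F_0$ and $N$ on the ordered simplices are nonnegative restrictions of smooth functions. Substitute $s_j=t+\theta_j$ and differentiate the weights and the limits of integration. This shows that $F_0$ and $N$ are continuously differentiable in $t$, and that their derivatives are continuous, polynomially bounded functionals of the segment $\bX_t$.

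The vector $(g_n(0))_n=(y^n(0))_n$ is nonzero, because the complex span of the $y^n$ contains $e^{-z_1t}$. The last paragraph of the proof of Lemma~\ref{lem:leading} therefore also shows that $G(0,\cdot)\ne0$ almost everywhere. Hence $N(t)$ is positive definite whenever the values of $\bX$ on $(t-\tau,t)$ span $\R^k$.

\emph{The drift of $F$.} For a continuous adapted process $\rho$, take
\[
\sigma=\sqrt\beta,\qquad a=\tfrac12(\alpha-\rho^2),\qquad b=-\rho\sigma.
\]
Then (H) holds with equality, and It\^o's formula gives
\begin{equation}\label{eq:eta}
d\eta=\bigl(\bX^{\top}N'\bX+\alpha\eta+\beta\bY^{\top}N\bY\bigr)\,dt+2\bigl(\rho\eta+\sigma\bX^{\top}N\bY\bigr)\,dB.
\end{equation}
Thus the drift of $F$ is a continuous, polynomially bounded functional of $\bX_t$ that does not involve $\rho$. To identify it, take $\rho=0$, which is case (C). For every choice of histories, Theorem~\ref{thm:reduction} and Lemma~\ref{lem:leading} give $\E F(t)=\ell(u_t)=e^{\Lambda_kt}F(0)$. Differentiation at $t=0$ shows that the drift functional is $\Lambda_kF$.

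\emph{The feedback.} Now choose
\[
\rho=-\sigma\,\bX^{\top}N\bY/\eta.
\]
Our assumptions give $\eta(0)>0$. The resulting functional equation for $\bX$ has bounded Lipschitz coefficients on each set $\{\|\bX_t\|_\infty\leq R,\ \eta\geq1/R\}$. It therefore has a unique strong solution up to the limit $\zeta$, as $R\to\infty$, of the exit times from these sets. On $[0,\zeta)$ the martingale term in \eqref{eq:eta} vanishes, so
\begin{equation}\label{eq:F}
F(t)=e^{\Lambda_kt}F(0).
\end{equation}
In particular, the values of $\bX$ on $(t-\tau,t)$ span $\R^k$ for every $t<\zeta$.

It remains to show that $\zeta=\infty$ almost surely. The process
\[
e^{-|\alpha+\beta|t}\Bigl(|\bX(t)|^2+\beta\int_{t-\tau}^t|\bX(s)|^2\,ds\Bigr)
\]
is a nonnegative local supermartingale on $[0,\zeta)$, and so is almost surely bounded there. Work on the event $\{\zeta<\infty\}$. Then $\bX$ and $N'$ are bounded on $[0,\zeta)$, and $N$ extends continuously to $\zeta$ by its defining integral.

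Suppose that the values of $\bX$ on $(\zeta-\tau,\zeta)$ did not span $\R^k$. Then, as $t\uparrow\zeta$, the uniformly bounded functions $V(\cdot+t)$ would vanish outside sets of $\nu^k$-measure $O(\zeta-t)$. This would give $F(t)\to0$, contrary to \eqref{eq:F}. So $N$ is positive definite on the compact interval $[0,\zeta]$. By \eqref{eq:eta}, $\eta'\geq-M\eta$ on $[0,\zeta)$ for a finite random $M$, and $\eta$ stays bounded away from zero. Together with the boundedness of $\bX$, this contradicts the definition of $\zeta$.
\end{proof}

\section{Examples and closing remarks}

\begin{example}[Purely delayed noise]
For $dX=\sigma X(t-1)\,dB$ with $\sigma\ne0$, the second moment from every nonzero history grows exponentially. In Corollary~\ref{cor:area} we have $\omega_0=\pi/2$, so areas nevertheless contract in mean square exactly when
\[
\sigma^2<\pi/2.
\]

For large $k$ the corresponding threshold is asymptotic to $\pi k/e$. To see this, fix $\gamma>0$, put $\sigma^2=\beta=\gamma k$, and let $k\to\infty$. A root $x+\mathrm iy$ satisfies $y^2=\beta^2e^{-2x}-x^2$, and the right side decreases in $x$ when $\beta>1$. The roots are therefore listed by increasing $|\Im z_n|$. They are the values $W_j(\pm\beta)$ of the branches of the Lambert function, for which $|\Im W_j-2\pi j|\leq2\pi$ \cite{Corless}. Thus $|\Im z_n|=\pi n+O(1)$. The relation $\Re z_n=\log(\beta/|z_n|)$ then gives $1\leq|z_n|=\pi n+O(\log k)$, uniformly for $n\leq k$. By Stirling's formula,
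\[
\Lambda_k=\sum_{n=1}^k\log\frac{\beta}{|z_n|}=k\log\frac{e\gamma}{\pi}+o(k).
\]
\end{example}

\begin{example}[A delay that the lifted equation does not detect]
In \eqref{eq:scalar} take $\rho\ne0$ and $\sigma=-2\rho e^{a\tau}$. The delayed term in \eqref{eq:AT} vanishes, so the lifted equation is that of geometric Brownian motion and has a single characteristic root. For geometric Brownian motion, all volumes with $k\geq2$ vanish after time $\tau$. Here, by Theorem~\ref{thm:main}, each has a finite mean-square rate, determined by $\beta=4\rho^2e^{2a\tau}$. The volume rates therefore contain information that \eqref{eq:AT} does not.
\end{example}

\begin{example}[Failure for general matrix coefficients]\label{ex:matrix}
Consider $dX=aX(t)\,dt+\sigma X(t-\tau)\,dB$ in $\R^2$, with scalar coefficients and one Brownian motion. This is an instance of the model in \cite{AT}. Let $\alpha=2a<0$ and $\beta=\sigma^2=\chi|\alpha|$ with $0<\chi<1$. The lifted equation consists of copies of $w'=\alpha w+\beta w(t-\tau)$. With either sign in front of $\beta$, all its roots have negative real part.

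The constant histories $e_1,e_2$ give solutions $\xi e_1,\xi e_2$, where $\xi$ is the scalar solution with history $1$. Hence $\E\Vol_2(t)^2$ is the $\nu^2$-integral of $q(t+\theta_1,t+\theta_2)$ over $[-\tau,0]^2$, where $q(t,s)=\E[\xi(t)^2\xi(s)^2]$. For $t>0$ and $t-\tau\leq s<t$, It\^o's formula gives
\[
\partial_tq(t,s)=\alpha q(t,s)+\beta q(s,t-\tau),\qquad
\frac d{dt}q(t,t)=2\alpha q(t,t)+6\beta q(t,t-\tau).
\]
Put $\kappa=\sqrt{(1-\chi)/(1+\chi)}$, $\lambda=|\alpha|\sqrt{1-\chi^2}$ and
\[
f(v)=\cosh\bigl(\lambda(v-\tau/2)\bigr)-\kappa\sinh\bigl(\lambda(v-\tau/2)\bigr)>0.
\]
The function $f(t-s)$ satisfies the first equation. It satisfies the second exactly when
\[
\kappa\tanh\frac{\lambda\tau}2=\frac{3\chi-1}{3\chi+1},
\]
and by continuity this holds for some $\chi\in(1/3,1)$. Fix such a $\chi$.

In integrated form, the two equations are a recursion of the type \eqref{eq:recursion} with positive coefficients. Since $q=1$ on $[-\tau,0]^2$, the induction in Theorem~\ref{thm:reduction} gives $q(t,s)\geq f(t-s)/\max_{[0,\tau]}f$ for $0\leq t-s\leq\tau$. So $\E\Vol_2(t)^2$ is bounded away from zero. Its growth rate cannot be a sum of roots of the lifted equation, with either sign.
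\end{example}

\begin{remark}[Limits of the results]
The exact rates are proved under (S) and (C). Example~\ref{ex:matrix} shows that some structural restriction is necessary in higher dimensions. For a given equation with delayed drift, we obtain only the upper bounds \eqref{eq:bounds}. Likewise, for the constant-coefficient equation \eqref{eq:scalar}, Theorem~\ref{thm:main} bounds the almost sure growth rates of volumes from above but does not determine them. The sharpness in Theorem~\ref{thm:sharp} refers to the whole class (H).
\end{remark}

\end{document}
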